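# A CLASS OF COORDINATE-FREE NON-SECANT UPDATE METHODS FOR NONCONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We call a quasi-Newton update coordinate-free if it uses only the current matrix and the last step, and commutes with affine changes of variables and with rescaling of the objective. We construct a class of such updates, indexed by an integer $m\ge4$, that are globally convergent without convexity. If $f$ is bounded below and has a Lipschitz gradient, then any Wolfe line search gives $\|\nabla f\|\le\varepsilon$ within $O(\varepsilon^{-2-4/(m-1)})$ iterations. Suppose in addition that the iterates tend to a point at which the Hessian is positive definite and Lipschitz, that the unit step is tried first, and that the Armijo constant is below $1/2$. Then the convergence is Q-superlinear for every positive definite initial matrix.

The updates may violate even the weak secant equation $s^TB_+s=s^Ty$, and we show that this cannot be avoided. In two variables, every continuous, coordinate-free, symmetric positive definite update satisfying that equation either reduces to steepest descent, or fails on some smooth bounded function for some sequence of strong Wolfe steps.

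**Key words.** Nonconvex minimization, quasi-Newton updates, affine invariance, weak secant equation, global convergence, superlinear convergence.

## 1 Introduction

The classical quasi-Newton updates for minimization need no inner product on the space of variables, a fact developed systematically by Todd [19]. The best known is the BFGS update

$$B_+=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}, \tag{1}$$

where $s$ is the step and $y$ is the change in the gradient. Liao [14] symmetrized a rank-one update of Todd and obtained

$$B_+=B+\frac{yy^T-Bss^TB}{s^Ty+s^TBs}. \tag{2}$$

He observed that (2) preserves positive definiteness and is locally superlinearly convergent, although it does not satisfy the secant equation $B_+s=y$. This suggests asking whether an invariant update can gain anything by giving up that equation.

The place to look is nonconvex minimization, where the secant equation is itself an obstruction. In two variables, a symmetric positive definite secant update and an exact line search determine the next search direction. Hence the examples of Powell [18] and Dai [5], in which the gradients stay away from zero, apply to all such updates. Diao [8] has recently obtained examples of this kind for all Wolfe constants, with an objective that is bounded below. See also Mascarenhas [15]. These arguments do not apply to (2).

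The known remedies bring in a fixed norm. Li and Fukushima add a multiple of $\|\nabla f\|s$ to $y$ [12], or skip the update when $s^Ty/\|s\|^2$ is small [13], and prove global and superlinear convergence. The nonconvex complexity bounds of [10], which assume a Lipschitz Hessian, are also for a Euclidean method. Such devices can be made formally invariant by storing a reference metric and reference scales, but the result is no longer an update formula like (1) or (2). The non-secant update of [2] is designed to preserve positive definiteness, and the affine-invariant theory of BFGS in [11] assumes convexity. We know of no coordinate-free update that has been shown to converge globally without convexity and also superlinearly from an arbitrary initial matrix.

In this paper we show that such updates exist. They are built from the same rank-one matrices as (1) and (2), together with a scalar factor that allows the matrix to shrink only as fast as the gradient does. Section 2 defines them. Section 3 proves a nearly optimal complexity bound for functions that are bounded below and have a Lipschitz gradient. Section 4 proves Q-superlinear convergence when the iterates tend to a nondegenerate minimizer, under the usual assumptions on the Hessian and the line search.

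Section 5 shows that dropping the secant equation alone is not enough. Update (2) still satisfies the weak secant equation of Dennis and Wolkowicz [7],

$$s^TB_+s=s^Ty. \tag{3}$$

Consider the continuous, coordinate-free, symmetric positive definite updates in two variables that satisfy (3). We prove that the only one that converges for all strong Wolfe steps is steepest descent. In particular, (2) can fail.

## 2 The class $\mathcal N$ of non-secant update methods

We wish to minimize a continuously differentiable function $f:R^n\to R$. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $H_k=B_k^{-1}$. "Positive definite" always includes symmetry, and $\|z\|_X=(z^TXz)^{1/2}$. Fix $0<\omega_1<\omega_2<1$.

**Algorithm**

0. Choose $x_0$ and a positive definite matrix $B_0$. Set $k=0$.

1. Stop if $g_k=0$. Otherwise set $s_k=-t_kH_kg_k$, $x_{k+1}=x_k+s_k$ and $y_k=g_{k+1}-g_k$, where $t_k>0$ satisfies the Wolfe conditions
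$$f_{k+1}\le f_k+\omega_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\omega_2g_k^Ts_k. \tag{4}$$

2. Set $B_{k+1}=U(B_k,s_k,y_k,t_k)$, increase $k$ by one, and return to step 1.

The strong Wolfe conditions require in addition that $|g_{k+1}^Ts_k|\le\omega_2|g_k^Ts_k|$. In either case $s_k^Ty_k>0$. We often omit the subscript $k$ and write $+$ for $k+1$. The arguments of $U$ determine both gradients, since $g=-Bs/t$ and $g_+=g+y$.

**Definition 1** An *update* is a map $U$ that assigns a positive definite matrix to each $(B,s,y,t)$ with $B$ positive definite, $s^Ty>0$ and $t>0$. It is *coordinate-free* if

$$U(\lambda P^TBP,\;P^{-1}s,\;\lambda P^Ty,\;t)=\lambda P^TU(B,s,y,t)P \tag{5}$$

for all nonsingular $P$ and all $\lambda>0$.

Thus the method commutes with replacing $f(x)$ by $\lambda f(Px+a)$. It has no iteration counter, no reference norm and no threshold carrying units. Both (1) and (2) are coordinate-free.

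We use the scalars

$$b=s^TBs,\qquad c=s^Ty,\qquad h=y^THy,\qquad \rho=\frac cb,\qquad \mu=\min\{1,\rho\},\qquad r=\frac{\|g_+\|_H}{\|g\|_H}.$$

By the Cauchy–Schwarz inequality,

$$\mu\le\rho\le h/c. \tag{6}$$

**Definition 2** The class $\mathcal N$ contains, for each integer $m\ge4$, the update

$$\tilde B=B+\frac{yy^T-\mu\rho\,Bss^TB}{d},\qquad d=\max\{b,\,c,\,h/2\}, \tag{7}$$

$$B_+=\tau\tilde B,\qquad \tau=\max\{\mu,\;\Lambda^{m+2}r\}, \tag{8}$$

where $\Lambda$ is the largest eigenvalue of $H\tilde B$.

Solving a $2\times2$ eigenvalue problem gives

$$\Lambda=1+\frac{h-\mu c+\sqrt{(h+\mu c)^2-4\mu c^3/b}}{2d},$$

so $B$ and $H$ can be updated in $O(n^2)$ operations.

We call $\Lambda^{m+2}r$ the *floor*. Suppose that $\tau=\mu$ and $h\le2\max\{b,c\}$. Then $B_+$ satisfies (3), and if also $c\ge b$ it is exactly the BFGS matrix. Scaling by $\rho$ is due to Oren and Luenberger [17], and the restriction to factors at most one to Al-Baali [1]. The new ingredients are the floor and the matching denominator $d$.

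**Lemma 2.1** *Each member of $\mathcal N$ is a continuous coordinate-free update. Moreover,*

$$\tilde B=(1-\theta)B+\theta B^\#,\qquad B^\#=B-\frac{Bss^TB}{b}+\frac{yy^T}{\mu c},\qquad \theta=\frac{\mu c}{d}\in(0,1], \tag{9}$$

*and*

$$\Lambda^{-1}B\preceq\tilde B\preceq\Lambda B,\qquad 1\le\Lambda\le1+\min\{2,\,h/b\}. \tag{10}$$

**Proof.** Substitution gives (9). The matrix $B^\#$ is the BFGS update for the pair $(s,y/\mu)$. Hence it is positive definite and $\det(HB^\#)=\rho/\mu\ge1$. It follows that $\tilde B$ is positive definite and, by concavity of $\log\det$, that $\det(H\tilde B)\ge1$.

By (7), at most one eigenvalue of $H\tilde B$ exceeds one and at most one is less than one. Since the product of the eigenvalues is at least one, we have $\Lambda\ge1$, and the smallest eigenvalue is at least $1/\Lambda$. Also $\tilde B\preceq B+yy^T/d\preceq(1+h/d)B$. This proves (10).

The substitution in (5) multiplies $b,c,h,d$ by $\lambda$ and leaves $\rho,\mu,r,\Lambda$ unchanged, so (5) holds. Finally $\tau\ge\mu>0$, and all these quantities are continuous. $\square$

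## 3 Global convergence

In this section and the next, the update belongs to $\mathcal N$, the function $f$ is bounded below, and

$$\|\nabla f(x)-\nabla f(z)\|\le L\|x-z\|,\qquad x,z\in R^n. \tag{11}$$

Steps satisfying (4) then exist [16, Lemma 3.1]. Put $\Delta=f_0-\inf f$. We choose coordinates in which $B_0=I$, which by (5) is no restriction.

We separate the scale of $B_k$ from its shape by setting

$$\beta_k=\prod_{i<k}\tau_i,\qquad \Pi_k=\prod_{i<k}\Lambda_i,\qquad \hat B_k=B_k/\beta_k,\qquad \hat H_k=\hat B_k^{-1},\qquad \gamma_k=\|g_k\|_{\hat H_k}.$$

Then $\hat B_{k+1}=\tilde B_k/\beta_k$, and (10) gives

$$\Pi_k^{-1}I\preceq\hat B_k\preceq\Pi_kI,\qquad \Lambda_k^{-1/2}r_k\le\frac{\gamma_{k+1}}{\gamma_k}\le\Lambda_k^{1/2}r_k. \tag{12}$$

The argument rests on a feedback. If the shape changes while the gradient does not decrease, the floor makes $B_k$ large. Then $h_k/b_k$ is small, and by (10) further changes of shape are small.

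We begin with the standard estimate of Zoutendijk; see [16].

**Lemma 3.1** *At each iteration,*

$$f_k-f_{k+1}\ge\frac{\omega_1(1-\omega_2)}{L}\,\frac{\|g_k\|^2}{\operatorname{cond}(B_k)}.$$

**Proof.** By (4) and (11), $(1-\omega_2)|g^Ts|\le s^Ty\le L\|s\|^2$. Therefore

$$f_k-f_{k+1}\ge\omega_1|g^Ts|\ge\frac{\omega_1(1-\omega_2)}{L}\,\frac{(g^Ts)^2}{\|s\|^2}.$$

The last quotient equals $(g^THg)^2/\|Hg\|^2$, which is at least $\|g\|^2\lambda_{\min}(H)/\lambda_{\max}(H)$. $\square$

**Lemma 3.2** *For every $k$,*

$$\lambda_{\min}(B_k)\ge\Pi_k^m\,\frac{\|g_k\|}{\|g_0\|}, \tag{13}$$

$$\operatorname{cond}(B_k)\le\Pi_k^2\le9\Big(1+L^2\sum_{i<k}\frac{\|g_0\|^2}{\|g_i\|^2}\Big)^{1/m}. \tag{14}$$

**Proof.** By (12),

$$\|g_k\|\le\Pi_k^{1/2}\gamma_k\le\Pi_k\|g_0\|\prod_{i<k}r_i.$$

The floor gives $\beta_k\ge\Pi_k^{m+2}\prod_{i<k}r_i$. Since $\lambda_{\min}(B_k)\ge\beta_k/\Pi_k$, we obtain (13).

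From (10), (11) and (13),

$$\Lambda_k-1\le\frac{h_k}{b_k}\le\frac{L^2}{\lambda_{\min}(B_k)^2}\le\frac{L^2\|g_0\|^2}{\Pi_k^{2m}\|g_k\|^2}.$$

For $1\le\Lambda\le3$, convexity gives $\Lambda^{2m}\le1+9^m(\Lambda-1)$. Hence

$$\Pi_{k+1}^{2m}\le\Pi_k^{2m}+9^mL^2\|g_0\|^2/\|g_k\|^2.$$

Summing and taking $m$th roots proves the second inequality in (14). The first follows from (12). $\square$

**Theorem 3.3** *Let $f$ be bounded below and satisfy (11). Apply any method of the class $\mathcal N$, with any step lengths satisfying (4). If $\|g_k\|>\varepsilon$ for all $k<N$, then*

$$N\le\left(\frac{9L\Delta}{\omega_1(1-\omega_2)\,\varepsilon^2}\right)^{\frac m{m-1}}\left(1+\frac{L^2\|g_0\|^2}{\varepsilon^2}\right)^{\frac1{m-1}}=O\big(\varepsilon^{-2-4/(m-1)}\big). \tag{15}$$

*In particular, either the method stops at a stationary point or $\liminf_{k\to\infty}\|g_k\|=0$.*

**Proof.** For $k<N$, (14) gives

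$$\operatorname{cond}(B_k)\le9N^{1/m}\big(1+L^2\|g_0\|^2/\varepsilon^2\big)^{1/m}.$$

Summing the inequality of Lemma 3.1 over $k<N$, we find

$$\Delta\ge\frac{\omega_1(1-\omega_2)\,\varepsilon^2\,N^{1-1/m}}{9L\,(1+L^2\|g_0\|^2/\varepsilon^2)^{1/m}},$$

which is (15). $\square$

The bound does not involve $n$. Under the same assumptions, no first-order method has a dimension-free evaluation bound of order better than $\varepsilon^{-2}$ [4].

Since the floor can inflate $B_k$, we should check that the work has not merely been moved into the line search. Consider the usual doubling and bisection search, which starts with $t=1$ and the bracket $[0,\infty)$. A trial violating the first condition in (4) becomes the upper end of the bracket. A trial violating only the second becomes the lower end. The next trial is $2t$ if the upper end is infinite, and the midpoint otherwise.

**Corollary 3.4** *Under the assumptions of Theorem 3.3, with this search, a point with $\|\nabla f\|\le\varepsilon$ is found with $O(\varepsilon^{-2-4/(m-1)}\log(1/\varepsilon))$ evaluations of $f$ and $\nabla f$, as $\varepsilon\to0$.*

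**Proof.** Suppose that $\|g_i\|>\varepsilon$ for $i\le k$. By (13), $\lambda_{\min}(B_k)\ge\varepsilon/\|g_0\|$.

To bound $B_k$ above, let $j\le k$ be the largest index such that $j=0$ or $\tau_{j-1}=\mu_{j-1}$. Since $\mu_i\beta_i\le c_i/s_i^T\hat B_is_i\le L\Pi_i$, we have $\beta_j\le\max\{1,L\}\Pi_k$. For $j\le i<k$ the factor $\tau_i$ equals the floor, so (12) gives $\beta_k\le\beta_j\Pi_k^{m+5/2}\gamma_k/\gamma_j$. Using (12) again, and the consequence $\|g_k\|^2\le2L\Delta$ of (11), we get

$$\lambda_{\max}(B_k)\le\max\{1,L\}\,\Pi_k^{m+6}\sqrt{2L\Delta}/\varepsilon .$$

By (14) and (15), this is bounded by a polynomial in $1/\varepsilon$.

Put $\nu=g_k^TH_kg_k\ge\varepsilon^2/\lambda_{\max}(B_k)$. The first condition in (4) fails for $t>\Delta/(\omega_1\nu)$, so doubling ends after $O(\log(1/\varepsilon))$ trials.

Let $\varphi(t)=f(x_k-tH_kg_k)$. Every finite bracket $[t',t'']$ satisfies $\varphi'(t')<-\omega_2\nu$ and $\varphi(t'')-\varphi(t')>-\omega_1\nu(t''-t')$. Hence, by (11),

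$$t''-t'>\frac{2(\omega_2-\omega_1)\nu}{L\|H_kg_k\|^2}\ge\frac{2(\omega_2-\omega_1)}{L}\lambda_{\min}(B_k).$$

So bisection also ends after $O(\log(1/\varepsilon))$ trials. $\square$

## 4 Superlinear convergence

We now show that the floor eventually becomes inactive near a nondegenerate minimizer, however large it has made $B_k$. We keep the assumptions of Section 3 and add the following.

**(A)** The sequence $\{x_k\}$ is infinite and converges to $x_*$. Near $x_*$ the function $f$ is twice continuously differentiable, $J_*=\nabla^2f(x_*)$ is positive definite, and $\|\nabla^2f(x)-J_*\|\le\kappa_0\|x-x_*\|$.

Nothing is assumed about the distance from $B_0$ to $J_*$. By Theorem 3.3, $\nabla f(x_*)=0$. Put $\phi_k=f_k-f(x_*)$. This sequence decreases, and the ratios of $\phi_k$, $\|g_k\|^2$ and $\|x_k-x_*\|^2$ to one another are bounded. Below, $C$ denotes various positive constants independent of $k$.

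**Lemma 4.1** $\sum_k\|x_k-x_*\|<\infty$.

**Proof.** For $i\le k$ we have $\|g_i\|^2\ge\phi_k/C$. Thus (14) gives $\operatorname{cond}(B_k)\le C(k/\phi_k)^{1/m}$ for $k\ge1$. By Lemma 3.1 and the convexity of $\phi\mapsto\phi^{-1/m}$,

$$\phi_{k+1}^{-1/m}-\phi_k^{-1/m}\ge\frac{\phi_k-\phi_{k+1}}{m\,\phi_k^{1+1/m}}\ge\frac{k^{-1/m}}{C}.$$

Summation gives $\phi_k\le Ck^{-(m-1)}$. Hence $\|x_k-x_*\|\le Ck^{-(m-1)/2}$, which is summable because $m\ge4$. $\square$

For the rest of this section we change coordinates so that $J_*=I$. This does not alter $\beta_k$, $\gamma_k$ or the scalars in Definition 2, and Lemma 3.1 remains valid with a different $L$. For all $k$ beyond some $k_0$ we have $y_k=J_ks_k$, where

$$J_k=\int_0^1\nabla^2f(x_k+us_k)\,du,\qquad e^{-\sigma_k}I\preceq J_k\preceq e^{\sigma_k}I,\qquad \sum_k\sigma_k<\infty .$$

The summability comes from Lemma 4.1. The next proof adapts Fletcher's eigenvalue monotonicity [9] and the trace technique familiar from [3].

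**Lemma 4.2** *The sequences $\hat B_k$, $\hat H_k$ and $1/\beta_k$ are bounded, and*

$$\sum_k\beta_k\theta_k\Big(\frac{h_k}{c_k}-\mu_k\Big)<\infty. \tag{16}$$

**Proof.** Let $k\ge k_0$ and $Q_k=\max\{1,\lambda_{\max}(B_k)\}$. Then $B\preceq Qe^\sigma J$ and $1/\mu=\max\{1,b/c\}\le Qe^\sigma$.

The map $X\mapsto X-Xss^TX/s^TXs$ is monotone on positive definite matrices, because its quadratic form at $z$ is $\min_\alpha\|z-\alpha s\|_X^2$. Therefore

$$B^\#\preceq Qe^\sigma\Big(J-\frac{yy^T}{c}\Big)+Qe^\sigma\frac{yy^T}{c}=Qe^\sigma J.$$

By (9), $\tilde B\preceq Qe^{2\sigma}I$. Since $\tau\ge\mu$,

$$Q_{k+1}=\tau_k\max\{1/\tau_k,\;\lambda_{\max}(\tilde B_k)\}\le\tau_ke^{2\sigma_k}Q_k .$$

Thus $Q_k/\beta_k$ is bounded. This bounds both $\hat B_k$ and $1/\beta_k$.

Next, the inverse BFGS formula reads

$$(B^\#)^{-1}=\Big(I-\frac{sy^T}{c}\Big)H\Big(I-\frac{ys^T}{c}\Big)+\mu\frac{ss^T}{c}.$$

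Since $Js=y$, it gives $\operatorname{tr}(J(B^\#)^{-1})=\operatorname{tr}(JH)-(h/c-\mu)$. The function $X\mapsto\operatorname{tr}(JX^{-1})$ is convex, so (9) yields

$$\operatorname{tr}(J\tilde B^{-1})\le\operatorname{tr}(JH)-\theta(h/c-\mu).$$

Multiplying by $\beta_k$ and using the bounds on $J_k$, we obtain

$$\operatorname{tr}\hat H_{k+1}+\beta_k\theta_k\Big(\frac{h_k}{c_k}-\mu_k\Big)\le e^{2\sigma_k}\operatorname{tr}\hat H_k .$$

The second term on the left is nonnegative by (6). Hence $\operatorname{tr}\hat H_k$ is bounded, and summation gives (16). $\square$

**Lemma 4.3** *The sequence $\beta_k$ is bounded. Hence so are $B_k$ and $H_k$.*

**Proof.** By Lemma 4.2, $\operatorname{cond}(B_k)$ is bounded. Lemma 3.1 then gives $\phi_{k+1}\le q^2\phi_k$ for some $q\in(0,1)$, and consequently

$$\gamma_k\le Cq^{k-j}\gamma_j,\qquad k\ge j. \tag{17}$$

By (12) and (17), $r_k$ is bounded, and therefore so is $\tau_k$. Lemma 4.2 and (10) also give $\mu_k\beta_k\le C$ and $\Lambda_k\le1+C/\beta_k^2$. We can thus choose $\bar\beta\ge\max\{1,\sup_k\mu_k\beta_k\}$ so large that

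$$\beta_k>\bar\beta\quad\Longrightarrow\quad\Lambda_k^{m+5/2}\le1/q .$$

Suppose that $\beta_k>\bar\beta$, and let $j$ be the smallest index such that $\beta_j,\dots,\beta_k$ all exceed $\bar\beta$. Then $j\ge1$ and $\beta_j=\tau_{j-1}\beta_{j-1}\le C\bar\beta$. For $j\le i<k$ we have $\beta_{i+1}>\bar\beta\ge\mu_i\beta_i$, so $\tau_i$ equals the floor. By (12) and (17),

$$\beta_k=\beta_j\prod_{i=j}^{k-1}\Lambda_i^{m+2}r_i\le\beta_j\,q^{-(k-j)}\frac{\gamma_k}{\gamma_j}\le C\bar\beta. \qquad\square$$

**Theorem 4.4** *Let $f$ be bounded below and satisfy (11), and let a method of the class $\mathcal N$, started from any positive definite $B_0$, generate a sequence satisfying (A). Suppose that $\omega_1<1/2$ and that $t_k=1$ is used whenever it satisfies the strong Wolfe conditions. Then $t_k=1$, $\tau_k=\mu_k$ and (3) hold for all large $k$, and*

$$\sum_k\left(\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}\right)^2<\infty. \tag{18}$$

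*In particular, $x_k\to x_*$ Q-superlinearly.*

**Proof.** By Lemma 4.3, each of $b_k,c_k,h_k$ lies between two positive constant multiples of $\|s_k\|^2$. So $\beta_k\theta_k$ is bounded away from zero, and (16) gives

$$\sum_k(h_k/c_k-\mu_k)<\infty. \tag{19}$$

By (6), $\rho_k-\mu_k\to0$. Moreover

$$\frac{\|y-\mu Bs\|_H^2}{b}=\rho\Big(\frac hc-\mu\Big)-\mu(\rho-\mu)\le\rho\Big(\frac hc-\mu\Big). \tag{20}$$

Thus $y_k=\mu_kB_ks_k+o(\|s_k\|)$. It follows from (7) that $\tilde B_k-B_k\to0$, and so $\Lambda_k\to1$. Since $B_ks_k=-t_kg_k$, it also follows that

$$g_{k+1}=(1-t_k\rho_k)g_k+o(\|s_k\|). \tag{21}$$

Now $t_k\rho_k=c_k/|g_k^Ts_k|$, and Taylor's theorem gives $f_{k+1}-f_k=g_k^Ts_k+(\frac12+o(1))c_k$. Hence (4) implies

$$1-\omega_2\le t_k\rho_k\le2(1-\omega_1)+o(1).$$

In particular $t_k$ is bounded and $\|s_k\|\le C\|g_k\|$. From (21) and $\Lambda_k\to1$ we conclude that

$$\limsup_{k\to\infty}\Lambda_k^{m+2}r_k\le\max\{\omega_2,\,1-2\omega_1\}<1. \tag{22}$$

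Therefore $\tau_k\le1$ for large $k$. Since $\beta_k$ is bounded away from zero, $\sum_k|1-\tau_k|<\infty$. Together with (22), this forces $\tau_k=\mu_k$ for large $k$, and so

$$\sum_k(1-\mu_k)<\infty. \tag{23}$$

It follows that $\rho_k\to1$ and $h_k/c_k\to1$. Thus $d_k=\max\{b_k,c_k\}$ for large $k$, and (3) holds.

We also have $(B_k-I)s_k=o(\|s_k\|)$, which is the condition of Dennis and Moré [6]. For the unit step $\bar s_k=-H_kg_k$ it says that $g_k=-\bar s_k+o(\|\bar s_k\|)$. Hence

$$f(x_k+\bar s_k)-f_k=\big(\tfrac12+o(1)\big)g_k^T\bar s_k,\qquad \nabla f(x_k+\bar s_k)=o(\|\bar s_k\|).$$

The unit step therefore satisfies the strong Wolfe conditions, and is used, for all large $k$. Then $g_{k+1}=y_k-B_ks_k$ and $\|g_k\|_{H_k}^2=b_k$, so (20) gives

$$r_k^2\le2\rho_k(h_k/c_k-\mu_k)+2(1-\mu_k)^2 .$$

This is summable by (19) and (23). Since $\|x_{k+1}-x_*\|\le Cr_k\|x_k-x_*\|$, we obtain (18). $\square$

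If $f$ is strongly convex with Lipschitz gradient and Lipschitz Hessian, Theorem 3.3 shows that every infinite run satisfies (A). In that case Theorem 4.4 applies to all $x_0$ and $B_0$.

## 5 Updates that satisfy the weak secant equation

In this section $n=2$, and $U$ is any continuous coordinate-free update satisfying (3). We first choose the steps and gradients and afterwards fit a function to them. As in [5, 8, 18], the steps become nearly orthogonal to the gradients. Those examples follow an explicit orbit. Here the update is unknown, so we steer the orbit by continuity arguments.

A *state* is a pair $(B,g)$ with $B$ positive definite and $g\ne0$. Put $\nu=g^THg$. A *frame* for the state is a matrix $P$ with $P^TBP=\nu I$ and $Pe_1=-Hg$. There are two frames, which differ in the sign of the second column.

For $t>0$ and $p\in R^2$ with $|p_1|\le\omega_2$, define

$$M(t,p)=U(I,\;te_1,\;p+e_1,\;t).$$

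The *move* $(t,p)$ in the frame $P$ takes the step $s=-tHg$ and assigns the new gradient $g_+=\nu P^{-T}p$. Since $g^Ts=-t\nu$ and $g_+^Ts=t\nu p_1$, the moves are exactly the choices with $|g_+^Ts|\le\omega_2|g^Ts|$. By (5) and (3),

$$B_+=\nu P^{-T}M(t,p)P^{-1},\qquad M_{11}(t,p)=\frac{1+p_1}{t}. \tag{24}$$

We follow the quantities

$$G=|e_1^Tg|,\qquad \Gamma=e_1^TBe_1,\qquad D=\sqrt{\det B},\qquad \xi=\frac{G^2}{\nu\Gamma}.$$

The vector $w=\sqrt{\nu/\Gamma}\,P^{-1}e_1$ has length one, and $w_1^2=\xi$. By choosing the frame, we can make $w$ equal, up to sign, to any unit vector with this property. If $G\neq0$, then (24) gives

$$\frac{G_+}{G}=\frac{|p^Tw|}{|w_1|},\qquad \frac{\Gamma_+}{\Gamma}=w^TMw,\qquad \frac{D_+}{D}=\sqrt{\det M},\qquad \xi_+=\frac{(p^Tw)^2}{(p^TM^{-1}p)(w^TMw)}. \tag{25}$$

Note that $\xi_+=1$ exactly when $M^{-1}p$ is parallel to $w$. Since $|\det P|=\nu/D$ and $e_2^Ts=\det[e_1,s]$, we also have

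$$|e_2^Ts|=\frac{tG}{D}\sqrt{\frac{1-\xi}{\xi}},\qquad |g^Ts|=\frac{tG^2}{\Gamma\xi}. \tag{26}$$

We write $v_k=e_2^Tx_k$, and $w^\perp$ for a unit vector orthogonal to $w$.

**Lemma 5.1** *Suppose that an infinite sequence of moves satisfies*

$$0<\inf_kG_k\le\sup_kG_k<\infty,\qquad |v_k-v_j|\ge1\quad(j\ne k),\qquad \sum_k|g_k^Ts_k|<\infty .$$

*Then it is a run of the Algorithm with strong Wolfe steps on a function $f\in C^\infty(R^2)$ that is bounded, as is each of its derivatives. Along this run $\inf_k\|g_k\|>0$.*

**Proof.** Write $g_k=a_k(1,z_k)^T$, where $|a_k|=G_k$. Then

$$(z_{k+1}-z_k)(v_{k+1}-v_k)=\frac{g_{k+1}^Ts_k}{a_{k+1}}-\frac{g_k^Ts_k}{a_k}.$$

The right side is absolutely summable. Hence $z_k$, and therefore $g_k$, is bounded.

Put $f_k=\sum_{j\ge k}|g_j^Ts_j|$. Let $\chi$ be smooth, equal to one near the origin, and supported in the disc of radius $1/3$. Define

$$f(x)=\sum_k\chi(x-x_k)\,\big[f_k+g_k^T(x-x_k)\big].$$

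The supports are disjoint and uniformly separated, so $f$ is smooth and has the stated bounds. It has the value $f_k$ and the gradient $g_k$ at $x_k$. Finally $f_{k+1}-f_k=g_k^Ts_k\le\omega_1g_k^Ts_k$ and $\|g_k\|\ge G_k$. $\square$

To obtain the separation in Lemma 5.1, we use the fact that $x_{k+1}$ depends on $t_k$ but not on $p_k$. If the permitted values of $t_k$ let $v_{k+1}$ range over an interval longer than $2(k+1)$, then one of them puts $v_{k+1}$ at distance at least one from $v_0,\dots,v_k$. We always choose $t_k$ first and $p_k$ afterwards.

By continuity, there is $K\ge1$ such that $K^{-1}I\preceq M(t,p)\preceq KI$ for $1\le t\le2$ and $\|p\|\le\omega_2$. Put $\delta_0=\omega_2/(5K^2)$.

**Lemma 5.2** *Take a state with $G\ne0$, and any $t\in[1,2]$, $\delta\in(0,\delta_0]$ and $\xi'\in[1/16,1)$. There is a move $(t,p)$ with $\|p\|\le5K^2\delta$ such that $G_+=\delta G$ and $\xi_+=\xi'$. It multiplies each of $\Gamma$ and $D$ by a factor in $[1/K,K]$.*

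**Proof.** Let $p=\delta|w_1|(w+\alpha w^\perp)$ with $|\alpha|\le4K^2$. Then $\|p\|\le5K^2\delta\le\omega_2$ and $G_+=\delta G$.

At the two endpoints of the interval for $\alpha$, (25) gives $\xi_+\le K^2/(1+\alpha^2)<1/16$. At these endpoints $(w^\perp)^TM^{-1}p$ has the sign of $\alpha$, because $|\alpha|/K>K$. It therefore vanishes at some intermediate point, where $\xi_+=1$. By continuity, $\xi_+=\xi'$ for some $\alpha$. The last assertion follows from (25). $\square$

We call this a *small move with ratio $\delta$*.

**Lemma 5.3** *For any positive definite $M$ and any $p\ne0$ there is a unit vector $w$, not parallel to $M^{-1}p$, such that*

$$w^TMw\ge\tfrac12\operatorname{tr}M,\qquad |p^Tw|\ge\tfrac14\|p\|,\qquad \tfrac14\le|w_1|<1 .$$

**Proof.** The first inequality holds on at least half of the unit circle. Each of the two other lower bounds fails on a fraction $(2/\pi)\arcsin(1/4)<1/6$ of it. The remaining conditions exclude finitely many points. $\square$

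Given a move $(t,p)$ with $p\ne0$, fix such a $w$ for $M=M(t,p)$. The *block* based on $(t,p)$ consists of two moves. It starts from a state with $\xi=w_1^2$ and makes the move $(t,p)$ in the frame corresponding to $\pm w$, after which $0<\xi<1$. It then makes a small move with step length one, which produces the value of $\xi$ needed by the next block.

**Theorem 5.4** *Let $n=2$ and $0<\omega_1<\omega_2<1$. Let $U$ be a continuous coordinate-free update satisfying (3). Then exactly one of the following holds.*

*(i) $B_+=(s^Ty/s^TBs)\,B$ whenever $|g_+^Ts|\le\omega_2|g^Ts|$. With strong Wolfe steps the method is then steepest descent in the metric of $B_0$.*

*(ii) There is a function $f\in C^\infty(R^2)$, bounded and with each derivative bounded, and a run of the Algorithm with $B_0=I$ and strong Wolfe steps, such that $\inf_k\|g_k\|>0$.*

**Proof.** Lemma 3.1 holds for any update, so (i) excludes (ii). Suppose that (i) fails. By (24), some $M(t,p)$ is then not a multiple of $I$. We construct a sequence as in Lemma 5.1.

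We start from $B_0=D_0I$ and $g_0=(1,\sqrt{(1-\xi_0)/\xi_0})^T$. This state has $G=1$ and any desired values $D_0>0$ and $\xi_0\in(0,1)$. Dividing $f$ by $D_0$ at the end makes $B_0=I$. Let

$$\mathcal W=\{(t,p):\ t>0,\ |p_1|\le\omega_2,\ p_2\ge0,\ \|p\|\ge1/2\}.$$

This set is connected. There are two cases.

*Case 1: $\inf_{\mathcal W}\det M=0$.* We first note that for each $\ell>0$ there is a move in $\mathcal W$ with

$$\sqrt{\det M}\le\ell\le\tfrac12\operatorname{tr}M. \tag{27}$$

Indeed, each of the two inequalities defines a closed subset of $\mathcal W$. The first subset is nonempty by the case assumption, and the second by (24). They cover $\mathcal W$, because $\sqrt{\det M}\le\frac12\operatorname{tr}M$. By connectedness they intersect.

We now build a cycle of moves, in three parts, that restores $G$ and $\xi$, at least doubles $\Gamma$, and at least halves $D$. To leave room for separating the iterates, we allow every step length in the cycle to be multiplied by an arbitrary factor in $[1,1+\eta]$, where $\eta\in(0,1)$ will be small.

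*(a) Increasing $\Gamma/D$.* If $M(1,0)$ is a multiple of $I$, use a block based on a move for which $M$ is not a multiple of $I$. By continuity we may take $p\ne0$. If $M(1,0)$ is not a multiple of $I$, use instead a block consisting of a small move alone, with $w$ given by Lemma 5.3 for $M(1,0)$ and any nonzero $p$.

In both situations, let the ratio $\delta$ of the small move and the number $\eta$ tend to zero. The matrix of the small move then tends to $M(1,0)$. So the factors by which the block multiplies $\Gamma$ and $D$ tend to limits $A_1$ and $A_2$. We have $A_1>A_2$, because $\frac12\operatorname{tr}M>\sqrt{\det M}$ when $M$ is not a multiple of $I$.

Choose $j$ with $(A_1/A_2)^j\ge256K^4$, and repeat the block $j$ times. Fix $\delta$ so small that, for all sufficiently small $\eta$, these blocks together multiply $\Gamma$ by at least $A_1^j/2$ and $D$ by at most $2A_2^j$. By (25), they multiply $G$ by a fixed number $A_3>0$ that does not depend on the step lengths.

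*(b) Increasing $G$.* Choose $R\ge32/(A_3\delta_0^2)$. Use the block based on $(1,Re_2)$, with ratio $\delta_0$, and put $A_4=\sqrt{\det M(1,Re_2)}$. For small $\eta$, this block multiplies $\Gamma$ by at least $A_4/(2K)$ and $D$ by at most $2KA_4$. It multiplies $G$ by at least $R\delta_0/4$.

*(c) Adjusting the scale.* Put $\ell=1/(16K^2A_2^jA_4)$, and use the block based on a move in $\mathcal W$ satisfying (27). For small $\eta$, it multiplies $\Gamma$ by at least $\ell/(2K)$ and $D$ by at most $2K\ell$. Its first move multiplies $G$ by at least $1/8$. So if the cycle began with $G=1$, then after that move

$$G\ge A_3R\delta_0/32\ge1/\delta_0 .$$

By Lemma 5.2, the final small move can restore $G=1$ and the initial value of $\xi$.

Over the whole cycle, $\Gamma$ is multiplied by at least

$$\frac{A_1^jA_4\ell}{8K^2}=\frac{(A_1/A_2)^j}{128K^4}\ge2,$$

and $D$ is multiplied by at most $8K^2A_2^jA_4\ell=1/2$.

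Let $N$ be the number of moves in the cycle, and repeat the cycle indefinitely. The sequence $G_k$ is positive and periodic. For a sufficiently small fixed $\eta$, the numbers $\xi_k$ stay in a compact subset of $(0,1)$. The step lengths, and the factors by which single moves multiply $\Gamma$ and $D$, stay in a compact subset of $(0,\infty)$. By (26) there is thus a constant $C$, independent of $D_0$ and of the chosen perturbations, such that

$$|g_k^Ts_k|\le\frac{C\,2^{-k/N}}{D_0},$$

and such that $v_{k+1}$ can be chosen in an interval of length at least $\eta\,2^{k/N}/(CD_0)$. If $D_0$ is small, this length exceeds $2(k+1)$ for every $k$. Lemma 5.1 now gives (ii).

*Case 2: $\det M\ge\kappa>0$ on $\mathcal W$.* We keep $G=1$ and $\xi=1/2$ at every iteration. Choose the frame so that $w=\pm(1,1)^T/\sqrt2$, and consider

$$p=(\alpha,\,1-\alpha)^T,\qquad |\alpha|\le\omega_2 .$$

These moves lie in $\mathcal W$ and leave $G$ unchanged. By (24) and the case assumption,

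$$M_{11}\le2/t,\qquad M_{22}\ge\kappa t/2,\qquad M_{12}^2\le M_{11}M_{22}.$$

Thus $M_{22}\to\infty$ and $M/M_{22}\to e_2e_2^T$ as $t\to\infty$, uniformly in $\alpha$. For $t\ge t_*$, with $t_*$ large, we therefore have

$$w^TMw\ge2,\qquad w^TMw\ge2\sqrt{\det M}. \tag{28}$$

Also $(\det M/M_{22})\,M^{-1}p\to\alpha e_1$. After increasing $t_*$, it follows that $(w^\perp)^TM^{-1}p$ has opposite signs at $\alpha=\pm\omega_2$, so that $\xi_+=1$ for some $\alpha$. At the endpoints, $p^TM^{-1}p\ge p_1^2/M_{11}\ge\omega_2^2t/2$, so that $\xi_+<1/2$ there if $t_*$ is large enough. Hence for each $t\ge t_*$ some $\alpha$ gives $\xi_+=1/2$.

At iteration $k$, allow $t_k\in[T_k,2T_k]$, where $T_k=t_*+3(k+1)D_k$. By (26), $v_{k+1}$ ranges over an interval of length at least $3(k+1)$, so the iterates can be separated. Moreover

$$|g_k^Ts_k|=\frac{2t_k}{\Gamma_k}\le\frac{4t_*}{\Gamma_k}+12(k+1)\frac{D_k}{\Gamma_k}.$$

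By (25) and (28), both $\Gamma_k$ and $\Gamma_k/D_k$ at least double at each iteration. So the right side is summable, and Lemma 5.1 again gives (ii). $\square$

**Corollary 5.5** *For every $n\ge2$ and all $0<\omega_1<\omega_2<1$, there is a smooth bounded function on $R^n$ with Lipschitz gradient on which update (2) has a run with $B_0=I$, strong Wolfe steps and $\inf_k\|g_k\|>0$.*

**Proof.** Update (2) is continuous and coordinate-free, and $s^TB_+s=b+(c^2-b^2)/(b+c)=c$. It does not satisfy (i), as one sees by taking $y=2Bs$ and $t=1/2$. This settles $n=2$. For larger $n$, add variables on which $f$ does not depend. The steps and the corrections in (2) stay in the original plane. $\square$

Case 1 used (3) only to know that $\operatorname{tr}M$ is unbounded on $\mathcal W$. So consider any continuous coordinate-free update in the plane that has this property and does more than rescale $B$. If it is to converge for all strong Wolfe steps, then $\det B_+/\det B$ must be bounded away from zero over all such steps with $r\ge1/2$. In this sense a floor like the one in (8) is necessary.

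## 6 Conclusions

A quasi-Newton update needs no reference norm to be globally convergent without convexity. For functions that are bounded below and have a Lipschitz gradient, the class $\mathcal N$ attains complexity exponents arbitrarily close to the optimal value two. Under the assumptions of Theorem 4.4 it also converges Q-superlinearly, from any positive definite initial matrix. The price is that the curvature $s^TB_+s$ may differ from the observed value $s^Ty$. By Theorem 5.4, every continuous coordinate-free update in the plane, other than steepest descent, must pay this price if it is to converge for all strong Wolfe steps. In the setting of Theorem 4.4, the class $\mathcal N$ pays it only finitely often.

The results have several limits. Theorem 3.3 gives $\liminf\|g_k\|=0$ rather than convergence of all the gradients, and its constants are measured in the metric of $B_0$. The floor can slow the adaptation of $B_k$ in early iterations. We have made no numerical tests and claim no practical advantage over BFGS. In Theorem 5.4 the step lengths are chosen by the construction and the iterates are unbounded, and nonsymmetric updates such as those of [14, 19] are not covered. We do not know whether a superlinearly convergent coordinate-free update can attain the exponent two exactly.

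## References

[1] M. Al-Baali, Global and superlinear convergence of a restricted class of self-scaling methods with inexact line searches, for convex functions, *Comput. Optim. Appl.* 9 (1998), 191–203.

[2] E. Berglund, J. Zhang and M. Johansson, Soft quasi-Newton: guaranteed positive definiteness by relaxing the secant constraint, arXiv:2403.02448, 2024.

[3] R. H. Byrd and J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM J. Numer. Anal.* 26 (1989), 727–739.

[4] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, *Math. Program.* 184 (2020), 71–120.

[5] Y.-H. Dai, Convergence properties of the BFGS algorithm, *SIAM J. Optim.* 13 (2002), 693–701.

[6] J. E. Dennis and J. J. Moré, A characterization of superlinear convergence and its application to quasi-Newton methods, *Math. Comp.* 28 (1974), 549–560.

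[7] J. E. Dennis and H. Wolkowicz, Sizing and least-change secant methods, *SIAM J. Numer. Anal.* 30 (1993), 1291–1314.

[8] R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants, arXiv:2609.09686, 2026.

[9] R. Fletcher, A new approach to variable metric algorithms, *Comput. J.* 13 (1970), 317–322.

[10] R. Jiang, A. Mokhtari and F. Patitucci, Improved complexity for smooth nonconvex optimization: a two-level online learning approach with quasi-Newton methods, *Proc. 57th ACM Symposium on Theory of Computing*, 2025.

[11] Q. Jin and A. Mokhtari, Affine-invariant global non-asymptotic convergence analysis of BFGS under self-concordance, arXiv:2507.00361, 2025.

[12] D.-H. Li and M. Fukushima, A modified BFGS method and its global convergence in nonconvex minimization, *J. Comput. Appl. Math.* 129 (2001), 15–35.

[13] D.-H. Li and M. Fukushima, On the global convergence of the BFGS method for nonconvex unconstrained optimization problems, *SIAM J. Optim.* 11 (2001), 1054–1064.

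[14] A.-P. Liao, Superlinear convergence of a class of θ-bounded rank-one update methods, Technical report, School of Operations Research and Industrial Engineering, Cornell University.

[15] W. F. Mascarenhas, The BFGS method with exact line searches fails for non-convex objective functions, *Math. Program.* 99 (2004), 49–61.

[16] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed., Springer, 2006.

[17] S. S. Oren and D. G. Luenberger, Self-scaling variable metric (SSVM) algorithms, Part I, *Management Sci.* 20 (1974), 845–862.

[18] M. J. D. Powell, Nonconvex minimization calculations and the conjugate gradient method, in *Numerical Analysis*, Lecture Notes in Math. 1066, Springer, 1984, 122–141.

[19] M. J. Todd, Quasi-Newton updates in abstract vector spaces, *SIAM Rev.* 26 (1984), 367–377.
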